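# Optimal Recovery in $L_p$ Sobolev Classes from Data on a High Dimensional Ball

Claude

*Autonomous unpublished manuscript*

**Abstract**

A function whose Fourier transform satisfies an $L_p$ moment condition is observed with noise on a ball of $\mathbf R^d$. We find the exact asymptotics, as $d\to\infty$, of the minimax error of recovering its value at a point. At the centre, one formula in complete elliptic integrals covers every $p\ge1$ and every superpolynomial sample size $n$. In this range the classical constant is valid if and only if $(\log n)/d\to\infty$. At relative distance $t$ from the centre, a small $p$ is a disadvantage. For $p>1$ a polynomial sample size gives any prescribed accuracy, but for high accuracy the degree of the polynomial is multiplied by $1+p'^2t^4/4$, where $p'=p/(p-1)$. For $p=1$, the Barron class, estimation is impossible until $n$ is about $(1-t^2)^{-d/2}$, and we give the exact risk beyond this threshold. The constants are also exact among all estimators in random design regression.

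**Mathematics Subject Classifications:** 62G08, 41A44

**Key Words:** Barron class, curse of dimensionality, elliptic integrals, entire functions of exponential type, exact constants, minimax risk.

**Short title:** Optimal Recovery in High Dimension

## 1 Introduction

In optimal recovery we know a smooth function up to a small $L_2$ error, and we ask how accurately this determines its value at a given point. The answer governs the corresponding statistical problem; see Micchelli and Rivlin (1977), Donoho and Liu (1991), and Donoho (1994).

Klemelä (n.d.) studied this problem for $L_p$ Sobolev classes, with data on the whole of $\mathbf R^d$. The rate does not depend on $p$. The constants, computed there for $d\le10$, are much smaller for $p=1$ than for $p=2$, which suggests that a small $p$ softens the curse of dimensionality.

Data on the whole space are a proxy for a sample which is dense around the point of interest. A sample from a high dimensional ball, however, lies close to the boundary. We therefore ask: *what is the exact risk when the data are confined to a ball and the dimension grows, and which values of $p$ then escape the curse?*

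The closest earlier results are of three kinds.

1. **Exact constants on the whole space.** Here Plancherel's theorem reduces the problem to an inequality of Carlson type. Besides Klemelä, see Osipenko (2016). On a ball the Fourier transform of a kernel must be entire, and this reduction is not available.

2. **The Barron class with integrated loss.** For $p=1$, Barron (1993) obtained approximation rates which do not depend on the dimension. Ma and Yang (2026) give recent minimax rates. These results do not determine the error at a given point.

3. **Hilbert classes in high dimension.** Ghorbani, Mei, Misiakiewicz and Montanari (2021) showed that the integrated risk of kernel regression on a sphere is asymptotically a step function of $\log n/\log d$. Lu, Ding, Zhang and Lin (2024) found Pinsker constants for polynomial $n$. Chen, Long and Wu (2023*a*, 2023*b*) bound the supremum norm risk through the spectrum of the kernel, and give examples of both polynomial and exponential sample complexity. Their bounds do not give exact constants.

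We obtain exact pointwise constants for all $p$. At the centre of the ball they extend from polynomial to arbitrarily large sample sizes. To our knowledge the transition at exponential sample sizes has not been described before, even for $p=2$.

Section 2 contains the results: the centre is treated in Section 2.2, other points in Sections 2.3 and 2.4, the role of $p$ in Section 2.5, and regression in Section 2.6. Section 3 contains the proofs and Section 4 a discussion.

## 2 Results

### 2.1 The setting

We fix $s>0$ and $1\le p<\infty$, and put $\beta=s+d/2$ and $1/p+1/p'=1$. Unless stated otherwise, limits are taken as $d\to\infty$. Denote
$$c_{s,p}=\|r^{-s}\|_{L_{p'}([1,\infty),\,dr/r)}=(sp')^{-1/p'},\qquad c_{s,1}=1 .$$

**Smoothness condition.** We consider real functions $f(x)=\int\hat f(\omega)e^{ix^T\omega}d\omega$ with $\hat f\in L_1$. Klemelä's semi-norm is given by
$$\rho_{\beta,p}^p(f)=(2\pi)^d\int\|\omega\|^{ps+(p-1)d}|\hat f(\omega)|^p\,d\omega .$$
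Let $\mu(S_d)$ be the area of the unit sphere of $\mathbf R^d$, and let
$$\mathcal F=\{f:\rho_{\beta,p}(f)\le L_d\},\qquad L_d=(2\pi)^{d/p}\mu(S_d)^{-1/p'}.$$
To explain this radius, write $\omega=r\xi$ with $r=\|\omega\|$. Let $\lambda$ be the product of $dr/r$ and the uniform probability distribution of $\xi$. If $\hat f\,d\omega=\phi\,d\lambda$, then $f\in\mathcal F$ means that $\|r^s\phi\|_{L_p(\lambda)}\le1$. For $p=1$ this is the Barron condition $\int\|\omega\|^s|\hat f|\le1$.

**The data and the risk.** Let $P$ be the uniform distribution on $B=\{\|x\|\le\sqrt d\}$, whose coordinates have variance close to one. Let $X\sim P$, and let $\|\cdot\|_P$ be the norm of $L_2(P)$. For a fixed $t\ge0$ put $x_t=(t\sqrt d,0,\dots,0)$ and
$$R_\delta(t)=\inf_T\ \sup_{f\in\mathcal F}\ \sup_{\|g-f\|_P\le\delta}|T(g)-f(x_t)|,$$
where the infimum is over all maps $T$. The noise level $\delta$ depends on $d$, and we call $n=\delta^{-2}$ the sample size. Any other radius $\Lambda L_d$ gives the risk $\Lambda R_{\delta/\Lambda}(t)$.

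### 2.2 Optimal recovery at the centre

**The exact constant.** For $0<k<1$, let $\mathbf K,\mathbf E$ be the complete elliptic integrals of modulus $k$, and $\mathbf K',\mathbf E'$ those of modulus $\sqrt{1-k^2}$. Define
$$\Omega(k)=\frac{\sqrt d\,k\mathbf K}{\pi},\qquad 
\tau(k)=\frac1{\sqrt k}\exp\Big\{\frac{\mathbf K}{\pi}\big[(1+k^2)\mathbf K'-2\mathbf E'\big]\Big\},\qquad 
I(k)=\log\frac{e\,\tau(k)\,k\mathbf K}{\pi}.$$
We shall see that $1<\tau(k)<1/k$, and that $I$, like $\Omega$, increases from $0$ to $\infty$. Thus there is a unique $k$ with
$$\frac d2\,I(k)+s\log\Omega(k)=\log\frac1\delta. \tag{1}$$

**The result.**

**Theorem 1** *Let $p\ge1$ and $\log n/\log d\to\infty$, and let $k$ solve (1). Then*
$$R_\delta(0)\sim c_{s,p}\,\Omega(k)^{-s}.$$

A proof is given in Section 3.1.

**Remark 1.** As $k\to0$ we have $I(k)\sim(k^2/4)\log(1/k)$. Hence, if $\log d\ll\log n\ll d$,
$$R_\delta(0)\sim c_{s,p}\Big(\frac{\log(d/\log n)}{2\log n}\Big)^{s/2}.$$
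If $(\log n)/d\to\alpha\in(0,\infty)$, then $k\to I^{-1}(\alpha)$. Finally, $k\to1$ if and only if $(\log n)/d\to\infty$.

### 2.3 Optimal recovery at any point when $p>1$

Let $\mathcal P_\ell$ be the complex linear span of the functions
$$e^{-r^2/2}\,r^mZ^j,\qquad 0\le j\le m\le\ell,\quad m-j\text{ even},$$
of $r>0$ and $Z\in\mathbf R$. Define
$$e_\ell(t)=\inf_{G\in\mathcal P_\ell}\big\|r^{-s}(e^{itrZ}-G)\big\|_{L_{p'}(dr/r\,\otimes\,N(0,1))}.$$

**Theorem 2** *Let $p>1$ and $t\ge0$.*

*(i) If $\log n/\log d\to\alpha\in(\ell,\ell+1)$, where $\ell>s-1$ is an integer, then $R_\delta(t)\to e_\ell(t)\in(0,\infty)$.*

*(ii) As $\ell\to\infty$,*
$$e_\ell(t)\sim c_{s,p}\Big(\frac{1+p'^2t^4/4}{2\ell}\Big)^{s/2}.$$

*Both statements also hold for $p=1$ and $t=0$, with $p'^2t^4$ read as $0$.*

A proof is given in Section 3.2.

### 2.4 Optimal recovery away from the centre when $p=1$

**Theorem 3** *Let $p=1$ and $0<t<1$, and put $\delta_t=\delta(1-t^2)^{-d/4}$.*

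*(i) If $\limsup n^{1/d}<(1-t^2)^{-1/2}$, then $\liminf d^{-s/2}R_\delta(t)>0$.*

*(ii) If $\liminf n^{1/d}>(1-t^2)^{-1/2}$, then*
$$R_\delta(t)\sim(1-t^2)^{s/2}\,\Omega(k)^{-s},$$
*where $k$ solves (1) with $\delta_t$ in place of $\delta$. In particular $R_\delta(t)=O(d^{-s/2})$.*

A proof is given in Section 3.3.

### 2.5 The role of $p$ and of the dimension

**Comparison with the whole space.** Let $R_\delta^\infty$ be the risk when $\|g\|_P^2$ is replaced by $|B|^{-1}\int_{\mathbf R^d}g^2$. This is Klemelä's problem with noise level $\epsilon=\delta|B|^{1/2}$. At the end of Section 3.1 we show that, under the assumption of Theorem 1,
$$R^\infty_\delta\sim c_{s,p}(e/\sqrt d)^s\delta^{s/\beta},\qquad R_\delta(0)/R_\delta^\infty\sim\tau(k)^s. \tag{2}$$
Since $\tau(0+)=\infty$, the ratio tends to one if and only if $(\log n)/d\to\infty$. No exponential sample size suffices for the classical constant.

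**The effect of $p$ at the centre.** By scaling, $R_\delta^\infty=C_p\,\epsilon^{s/\beta}L_d^{1-s/\beta}$, where $C_p$ is the constant for which Klemelä gives formulas and bounds. By (2),
$$C_p/C_1\sim c_{s,p}\big[(2\pi)^d\mu(S_d)\big]^{(1-s/\beta)/p'}.$$
The bracket grows until $d\approx8\pi^3\approx248$, which explains the growth observed for $d\le10$. After that it tends to zero. This effect comes from the normalization of the semi-norm. With the radius $L_d$, the risk in Theorem 1 depends on $p$ only through $c_{s,p}$.

**The effect of $p$ elsewhere.** By Theorem 2, for $p>1$ a fixed accuracy $\varepsilon$ is reached with $n=d^{\alpha}$. As $\varepsilon\to0$, the infimum of the sufficient exponents is asymptotic to
$$\tfrac12\,(1+p'^2t^4/4)\,(c_{s,p}/\varepsilon)^{2/s}.$$
For $t>0$ this diverges as $p\downarrow1$. By Theorem 3, the class $p=1$ needs exponentially many observations. In this sense the Barron class is the only member of the scale which suffers the curse of dimensionality at a point.

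### 2.6 Statistical application

We observe $Y_i=f(X_i)+\xi_i$, $i=1,\dots,n$, together with the $X_i$. Here $X_i\sim P$ and $\xi_i\sim N(0,1)$ are all independent. Since $\mathcal F$ is unbounded, we impose a slowly growing bound and let $\mathcal F^*=\{f\in\mathcal F:\sup|f|\le\log d\}$. Put
$$R_n^*(t)=\inf_T\sup_{f\in\mathcal F^*}\big(E_f|T-f(x_t)|^2\big)^{1/2},$$
where the infimum is over all estimators.

**Theorem 4** *Let $\delta=n^{-1/2}$. Under the assumptions of Theorem 1 (with $t=0$), Theorem 2(i), or Theorem 3(ii), we have $R_n^*(t)\sim R_\delta(t)$. This risk is attained by an estimator of the form $n^{-1}\sum Y_iK(X_i)$. Under the assumptions of Theorem 3(i), $R_n^*(t)\sim\log d$, so that the estimator $T=0$ is asymptotically minimax.*

A proof is given in Section 3.4.

## 3 Proofs

The constants $c,C>0$ may depend on fixed parameters, such as $s,p,t$ and an auxiliary $\eta$, but not on $d$ or $\delta$.

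We use the duality theorem of optimal recovery (Micchelli and Rivlin 1977). For a convex symmetric class $\mathcal G$, the minimax error equals
$$\sup\{f(x_t):f\in\mathcal G,\ \|f\|_P\le\delta\}=\inf_{K\in L_2(P)}\Big\{\sup_{f\in\mathcal G}|f(x_t)-EK(X)f(X)|+\delta\|K\|_P\Big\}. \tag{3}$$
Denote the inner supremum by $b(K)$ when $\mathcal G=\mathcal F$, and by $b_A(K)$ when $\mathcal G=\{f\in\mathcal F:\|\hat f\|_1\le A\}$. Let $\tilde K(\omega)=EK(X)e^{iX^T\omega}$. By Hölder's inequality and its converse,
$$b(K)=\|r^{-s}(e^{ix_t^T\omega}-\tilde K)\|_{L_{p'}(\lambda)},\qquad 
b_A(K)\ge\|r^{-s}(e^{ix_t^T\omega}-\tilde K)1_{\{r\ge r_0\}}\|_{L_{p'}(\lambda)}, \tag{4}$$
provided $c_{s,p}r_0^{-s}\le A$. Indeed, a function of $\mathcal F$ with spectrum in $\{r\ge r_0\}$ has $\|\hat f\|_1\le c_{s,p}r_0^{-s}$. The formulas of Plancherel and Stirling give
$$\|K\|_P^2=\frac{1+o(1)}\pi\int|\tilde K|^2\,(er/\sqrt d)^d\,d\lambda. \tag{5}$$

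To prove $R_\delta(t)\sim\psi$ we establish two slightly stronger statements, which also yield Theorem 4.

**(U)** There are kernels with $b(K)\le(1+o(1))\psi$ and $\delta\|K\|_P=o(\psi/\log d)$.

**(L)** There are $f\in\mathcal F$ with $f(x_t)\ge(1-o(1))\psi$, $\|f\|_P=o(\delta)$ and $\|\hat f\|_1=o(\psi\log d)$.

Apply (3) with $A=\psi\sqrt{\log d}$ and noise level $\delta/\log d$. We see that (L) holds if, for every sequence of kernels,
$$\|K\|_P\le\psi\delta^{-1}\log d\quad\text{implies}\quad b_A(K)\ge(1-o(1))\psi. \tag{6}$$
By convexity we may assume here that $K$ is invariant under the orthogonal maps fixing $x_t$.

We write $\mathcal J_\nu(z)=\Gamma(\nu+1)(2/z)^\nu J_\nu(z)$ for the normalized Bessel function.

### 3.1 Proof of Theorem 1

A useful $\tilde K$ has exponential type, is bounded, and by (5) decays roughly like $r^{-d/2}$. We first construct the subharmonic majorant of such functions. The use of conformal maps for this purpose goes back to Akhiezer and Levin; see Eremenko and Yuditskii (2012). Saff and Totik (1997) treat the analogous theory for weighted polynomials.

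**Lemma 5** *Let $\nu>0$, $0<k<1$, $a=2\nu k\mathbf K/\pi$ and $M=ka$, so that $M\ge k^2\nu$. There is a continuous subharmonic function $V(z)=V(-z)=V(\bar z)$ on $\mathbf C$, harmonic outside*
$$\Sigma=[-1,1]\cup\{u\in\mathbf R:|u|\ge1/k\},$$
*with the following properties. Here $z=u+iv$ and $0<\eta<1$.*

*(a) $V=0$ on $[0,1]$, and $V(u)=\nu\log(\tau/u)$ for $u\ge1/k$, where $\tau=\tau(k)\in(1,1/k)$. For all $u>0$, $V(u)\le\min\{0,\nu\log(\tau/u)\}$.*

*(b) $0\le-uV'(u)\le4Mu^2$ for $u>0$, and $-uV'(u)\ge c_\eta k^2\nu$ for $u\ge1+\eta$.*

*(c) $0\le\partial_vV\le\min\{a,M(1+3|z|)\}$ for $v>0$. Also $\partial_vV\ge M\eta/16$ when $|u|\le1-\eta$ and $0<v\le\eta/2$.*

*(d) $V(z)-a|v|+\nu\log|z|$ is bounded as $z\to\infty$.*

*Proof.* In the upper half-plane let $Q(z)=\sqrt{(1-z^2)(1-k^2z^2)}$, with $Q(0)=1$. Then $Q=-i|Q|$ on $(1,1/k)$ and $Q=-|Q|$ on $(1/k,\infty)$. Let $\gamma=(1-\mathbf E/\mathbf K)/k^2$. This is the mean of $u^2$ under the density $1/(\mathbf KQ)$ on $(0,1)$, so comparison with the arcsine law gives $1/2\le\gamma<1$. Define
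$$h(z)=-iM\int_0^z\frac{\gamma-w^2}{Q(w)}\,dw,\qquad V(z)=\operatorname{Re}\int_0^z\frac{h(w)}w\,dw,$$
and extend $V$ by reflection. Since $h(-\bar z)=\overline{h(z)}$, $V$ is even.

*Boundary values of $h$.* On $[0,1]$ the function $h$ is imaginary, and $h(1)=0$. On $[1,1/k]$ it is real and decreasing. We have
$$\int_1^{1/k}\frac{du}{|Q|}=\mathbf K',\qquad \int_1^{1/k}\frac{k^2u^2\,du}{|Q|}=\mathbf E'.$$
Legendre's relation $\mathbf E\mathbf K'+\mathbf E'\mathbf K-\mathbf K\mathbf K'=\pi/2$ then gives $h(1/k)=-\nu$. Beyond $1/k$ we have $\operatorname{Re}h=-\nu$. Since $h'=-ia+O(z^{-2})$ and $h$ is real on the imaginary axis,
$$h(z)=-iaz-\nu+O(1/z).$$
This proves (d).

*Part (a).* We have $uV'(u)=\operatorname{Re}h(u)$, so $V$ is concave in $\log u$. This gives (a), with $\tau$ determined by $\nu\log\tau=\int_1^{1/k}|h'(u)|\log u\,du$. It remains to evaluate this integral.

The map $u\mapsto1/(ku)$ preserves $du/|Q|$ and changes the sign of $\log(u\sqrt k)$. Moreover $(|Q|/u)^2=1+k^2-k^2u^2-u^{-2}$, so that $(|Q|/u)'=-(k^2u^2-u^{-2})/|Q|$. Symmetrizing and integrating by parts,
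$$\begin{aligned}\nu\log(\tau\sqrt k)&=\frac M{2k^2}\int_1^{1/k}\log(u\sqrt k)\,\frac{k^2u^2-u^{-2}}{|Q|}\,du\\
&=\frac M{2k^2}\int_1^{1/k}\frac{|Q|}{u^2}\,du=\frac{\nu\mathbf K}\pi\big[(1+k^2)\mathbf K'-2\mathbf E'\big].\end{aligned}$$
Thus $\tau=\tau(k)$.

*Part (b).* If $u\ge1/(2k)$, then $-\operatorname{Re}h\le\nu\le4Mu^2$. If $1\le u\le1/(2k)$, then $-h(u)\le2M\int_1^uw^2(w^2-1)^{-1/2}dw\le2Mu^2$. For $u\ge1+\eta$,
$$-\operatorname{Re}h(u)\ge\min\Big\{\nu,\ M\int_1^{1+\eta}\sqrt{w^2-1}\,dw\Big\}.$$

*Part (c).* The function $\partial_vV=-\operatorname{Im}(h/z)$ is bounded and harmonic. It is therefore the Poisson integral of its even boundary function $D(u)=-\operatorname{Im}h(u)/u$.

On $[0,1]$ the function $(\gamma-u^2)/Q$ decreases, so $-\operatorname{Im}h$ is concave. It vanishes at $0$ and $1$, has slope at most $M$ at $0$, and is at least $M/8$ at $1/2$. Hence
$$M(1-u)/4\le D(u)\le M,\qquad 0\le u\le1.$$
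On $[1,1/k]$ we have $D=0$. On $[1/k,\infty)$ the function $-\operatorname{Im}h(u)-au$ increases to $0$, so $0\le D\le a$.

Since $D\ge0$, the reflected function is subharmonic, and it is harmonic outside $\Sigma$. The harmonic measure of $\{|u|\ge1/k\}$ seen from $z$ is at most $3k|z|$, and that of $[u-v,u+v]$ is $1/2$. This gives (c). □

#### Upper bound

**Lemma 6** *Let $t=0$, $k^2d\to\infty$ and $0<\eta<1/4$. For large $d$ there are kernels with $|\tilde K|\le2$,*
$$b(K)\le(c_{s,p}+o(1))\,[(1-3\eta)\Omega(k)]^{-s},\qquad\|K\|_P\le d^Ce^{dI(k)/2}.$$

*Proof.* Fix an even integer $q>s$, and apply Lemma 5 with $\nu=d/2+q+4$. Then $M\to\infty$. Let $N=\lceil8M/\eta^2\rceil$ and
$$\chi(z)=e^{-\zeta}\sum_{j<N}\frac{\zeta^j}{j!},\qquad\zeta=\frac{Nz^2}{(1-2\eta)^2}.$$
For real $u$, $\chi(u)$ is a Poisson probability which decreases in $|u|$. The Chernoff bounds give
$$\chi(u)\le e^{-4Mu^2}\ \ (|u|\ge1-\eta),\qquad 1-\chi(u)\le\big[(\zeta/N)e^{1-\zeta/N}\big]^N\ \ (|u|\le1-3\eta). \tag{7}$$
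Also $|\chi(z)|\le e^{|\zeta|-\operatorname{Re}\zeta}\chi(|z|)\le e^{8Nv^2}\chi(u)$.

By Lemma 5, $V(z)\ge-2Mu^2$ everywhere, and $V(z)\ge M\eta|v|/16$ when $|u|\le1-\eta$ and $|v|\le\eta/2$. So there is a small $v_0=v_0(\eta)>0$ with
$$|\chi(z)|e^{-V(z)}\le e^{-cM(1+u^2)},\qquad v_0/2\le|v|\le v_0. \tag{8}$$

Let $\varphi(v)$ be smooth and even, equal to $1$ for $|v|\le v_0/2$ and to $0$ for $|v|\ge v_0$. We use Theorem 4.4.2 of Hörmander (1990): for subharmonic $V$, the equation $\bar\partial g=g_0$ has a solution with
$$\int|g|^2e^{-2V}(1+|z|^2)^{-2}\le\int|g_0|^2e^{-2V},$$
whenever the right side is finite. Take $g_0=z^{-q}\chi\,\bar\partial\varphi$. By (8) the right side is at most $Ce^{-2cM}$. The function
$$F=\varphi\chi-z^qg$$
is entire. Replacing $g$ by the average of $g(\pm z)$ and $\overline{g(\pm\bar z)}$, we make $F$ even and real on $\mathbf R$.

On the disc with real centre $u$ and radius $1/(M(1+|u|))$, the function $g$ is holomorphic, and $V$ varies by $O(1)$ by (b) and (c). The mean value inequality gives, uniformly in $u$,
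$$|F(u)-\chi(u)|\le o(1)\,|u|^q(1+|u|)^3e^{V(u)}. \tag{9}$$
By (b), $e^{V(u)}\le\min\{1,(2/|u|)^{ck^2d}\}$. Thus (7) and (9) imply $|F|\le2$ on $\mathbf R$, and
$$\|u^{-s}(1-F)\|_{L_{p'}((0,\infty),\,du/u)}\le c_{s,p}(1-3\eta)^{-s}+o(1).$$

Since $V\le a|v|$, the mean value inequality on unit discs shows that $|F(z)|e^{-a|v|}$ grows at most polynomially. For $\omega\in\mathbf C^d$ we have $|\operatorname{Im}\sqrt{\omega^T\omega}|\le\|\operatorname{Im}\omega\|$. By the Paley–Wiener–Schwartz theorem, $F(\sqrt d\,r/a)$ is therefore the transform $\tilde K$ of a real distribution $K$ supported by $B$.

On $\mathbf R$ we have $\chi\le e^V$, so $|F|\le2(1+|u|)^{q+3}e^V$. By (5) and (a), $K$ belongs to $L_2(P)$ and
$$\|K\|_P^2\le C(ea/d)^d\int_0^\infty F^2u^{d-1}du\le C\tau^{2q+6}(ea\tau/d)^d.$$
Here $\tau\le1/k\le\sqrt d$ and $ea\tau/d=(2\nu/d)e^{I(k)}$, which gives the bound for the norm. The bound for the bias follows from (4), because $a/\sqrt d\sim\Omega(k)$. □

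#### Lower bound

**Lemma 7** *Let $t=0$, $k^2d\to\infty$ and $A\,\Omega(k)^s\to\infty$. If $\|K\|_P\le d^{-2}e^{dI(k)/2}$, then $b_A(K)\ge(c_{s,p}-o(1))\Omega(k)^{-s}$.*

*Proof.* We may assume that $K$ is radial. Passing to a subsequence, we may also assume that $k$ converges and that $\Omega(k)^sb_A(K)$ is bounded. Apply Lemma 5 with $\nu=d/2-1$, and put $\Omega_1=a/\sqrt d\sim\Omega(k)$. Then $\tilde K(\omega)=F(r/\Omega_1)$, where
$$F(z)=EK(X)\mathcal J_\nu(azU),\qquad U=\|X\|/\sqrt d.$$
By (4) with $r_0=\Omega_1$ and Fatou's lemma, it suffices to show that $F\to0$ almost everywhere on $(1,\infty)$ along a further subsequence.

Suppose first that $k\to1$, so that $\tau\to1$. By (5), $\int_0^\infty F^2u^{d-1}du\le C\tau^d$. Hence $\int_{1+\eta}^\infty F^2\,du/u\to0$ for each $\eta>0$, which suffices.

Suppose now that $\lim k<1$, so that $I(k)$ is bounded. We have $|J_\nu|\le1$ on $(0,\infty)$, $EU^{-2\nu}=d/2$ and $ea\tau=2\nu e^{I(k)}$. The Cauchy–Schwarz inequality and Stirling's formula give, for large $d$,
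$$|F(u)|\le Cd\,\|K\|_P\,e^{-\nu I(k)}(\tau/|u|)^\nu\le(\tau/|u|)^\nu.$$
Thus $|F|\le e^V$ for real $|u|\ge1/k$. In the same way, the bound $|J_\nu(z)|\le C_\nu e^{|v|}$ and (d) show that $\log|F|-V$ is bounded above on $\mathbf C$, for each fixed $d$.

To control $F$ on $[-1,1]$, take
$$\phi=\Omega_1^{-s}\,u\operatorname{sign}(1-F(u))\,1_{\{u\le1\}},\qquad u=r/\Omega_1.$$
The corresponding $f$ lies in $\mathcal F$ and has $\|\hat f\|_1\le\Omega_1^{-s}\le A$. Therefore $\int_0^1|1-F|\,du\le\Omega_1^sb_A(K)\le C$.

Let $H\ge0$ be the bounded harmonic function outside $[-1,1]$ with boundary values $\log^+|F|$. By Hölder's inequality,
$$H(\infty)=\frac1\pi\int_{-1}^1\frac{\log^+|F(u)|}{\sqrt{1-u^2}}\,du\le C\Big(\int_{-1}^1|F|\Big)^{1/3}\le C.$$
By Harnack's inequality, $H(u)$ is bounded in $d$ for each fixed $u>1$.

The function $\log|F|-V-H$ is subharmonic outside $\Sigma$, bounded above, and nonpositive on $\Sigma$. By the extended maximum principle it is nonpositive everywhere. Since $V(u)\to-\infty$ for each $u>1$ by (b), we get $F(u)\to0$. □

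#### Choice of the modulus

Differentiate $I$ and $\Omega$ by the standard formulas for elliptic integrals, and eliminate $\mathbf E'$ by Legendre's relation. This gives
$$\frac{\partial I}{\partial\log\Omega}=\frac2\pi\,\mathbf K'\big[\mathbf E-(1-k^2)\mathbf K\big]\asymp k^2\log\frac4k,\qquad 0<k<1. \tag{10}$$
From $\mathbf K'=\log(4/k)+o(1)$ as $k\to0$ we get $I(0+)=0$. So $I$ increases from $0$ to $\infty$, and the asymptotics in Remark 1 follow.

Let $k$ solve (1). If $k^2d$ were bounded along a subsequence, the left side of (1) would be at most $C\log d$ there. Hence $k^2d\to\infty$. Define $k_\pm$ by $\Omega(k_\pm)=e^{\pm\eta}\Omega(k)$. Then $k_-\ge e^{-\eta}k$, and by (10),
$$d\,|I(k_\pm)-I(k)|\ge c\,dk^2\log(4/k)\gg\log d. \tag{11}$$

Put $\psi=c_{s,p}\Omega(k)^{-s}$. By (1), $\psi/\delta=c_{s,p}e^{dI(k)/2}$. Apply Lemma 6 at $k_-$ and Lemma 7 at $k_+$. The gap (11) absorbs all powers of $d$. Letting $\eta\to0$ slowly, we obtain (U) and (6). Theorem 1 is proved.

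**Remark 2.** If $k$ stays away from $0$, the left side of (11) is at least $cd$. Then (U) and (L) remain true, with the same $\psi$, when $\delta$ is multiplied by $e^{o(d)}$.

*Proof of (2).* Put $\Omega_\infty=(\sqrt d/e)\delta^{-1/\beta}$. On the whole space any square integrable Hermitian $\tilde K$ is admissible, and (3)–(5) still hold. The choice $\tilde K=1_{\{r\le(1-\eta)\Omega_\infty\}}$ has $\delta\|K\|=o(\Omega_\infty^{-s})$. Conversely, $\delta\|K\|=O(\Omega_\infty^{-s})$ forces $\tilde K\to0$ in $L_2(\lambda)$ on $\{r\ge(1+\eta)\Omega_\infty\}$. Thus $R_\delta^\infty\sim c_{s,p}\Omega_\infty^{-s}$.

Equation (1) reads $\Omega^\beta=\delta^{-1}(\sqrt d/(e\tau))^{d/2}$. Since $1\le\tau\le\sqrt d$, it gives $\Omega\sim\Omega_\infty/\tau$. □

### 3.2 Proof of Theorem 2

We treat $p>1$. For $p=1$ and $t=0$, a finite error forces $G$ to be independent of $Z$, and the same proof applies with $j=0$ throughout. Index pairs $(m,j)$ always satisfy $0\le j\le m$ with $m-j$ even.

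Taking the Taylor polynomial of degree $\ell$ at $r=0$ maps $\mathcal P_\ell$ bijectively onto
$$\mathcal T_\ell=\operatorname{span}\{r^mZ^j:m\le\ell\},$$
because this map is triangular. Matching the Taylor polynomial of $e^{itrZ}$ shows that $e_\ell(t)<\infty$ when $\ell+1>s$. Also $e_\ell(t)>0$, since $\mathcal P_\ell$ is finite dimensional and does not contain $e^{itrZ}$.

#### Part (i)

Put $Z=\sqrt d\,\xi_1$, so that $x_t^T\omega=trZ$. The density of $Z$ converges to the standard normal density and is at most $Ce^{-Z^2/2}$. Its orthonormal polynomials $h_j^d$ converge to the normalized Hermite polynomials $h_j$.

The kernels which depend only on $x_1$ and $U=\|x\|/\sqrt d$ have the orthonormal Zernike basis
$$K_{mj}(x)=\sqrt{1+2m/d}\;U^jP_l^{(0,\nu)}(2U^2-1)\,h^d_j\big(\sqrt d\,x_1/\|x\|\big).$$
Here $l=(m-j)/2$, $\nu=d/2-1+j$, and $P_l^{(0,\nu)}$ is a Jacobi polynomial. We use the Funk–Hecke formula and the classical integral
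$$\int_0^1U^{\nu+1}P_l^{(0,\nu)}(2U^2-1)J_\nu(yU)\,dU=(-1)^lJ_{\nu+2l+1}(y)/y$$
(see Slepian 1964). They give
$$\tilde K_{mj}=i^m\sigma_m\,r^m\mathcal J_{d/2+m}(\sqrt d\,r)\,h_j^d(Z),\qquad
\sigma_m=d^{-m/2}\frac{\sqrt{1+2m/d}}{\prod_{l=1}^m(1+2l/d)}. \tag{12}$$
Here $\sigma_m\le d^{-m/2}$, and $\sigma_m\sim d^{-m/2}$ for fixed $m$.

The factor $\mathcal J_{d/2+m}(\sqrt d\,r)$ is the characteristic function of the density proportional to $(1-y^2/d)_+^{(d-1)/2+m}$. In particular it is bounded by one. For fixed $m$, the moments of this density converge to the normal moments, and its derivatives converge in $L_1$ to those of the normal density. Hence
$$r^m\mathcal J_{d/2+m}(\sqrt d\,r)\to r^me^{-r^2/2} \tag{13}$$
uniformly in $r$, and with all derivatives on compact sets.

**Upper bound.** Let $G\in\mathcal P_\ell$ have a finite error. By triangularity there is a unique combination $K$ of the $K_{mj}$ with $m\le\ell$ such that $\tilde K$ and $G$ have the same Taylor polynomial of degree $\ell$. By (12) and (13), $\|K\|_P=O(d^{\ell/2})$ and
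$$|\tilde K-G|\le o(1)\min\{1,r^{\ell+1}\}(1+|Z|)^\ell .$$
By dominated convergence, the first norm in (4) tends to the error of $G$. Taking the real part of $K$ increases neither the bias nor the norm. Since $\alpha>\ell$, (U) follows with $\psi=e_\ell(t)$.

**Lower bound.** A kernel as in (6) has $\|K\|_P^2=o(d^{\ell+1})$. Split it as $K_0+K_1$, according to $m\le\ell$ and $m>\ell$. By (12) and the Cauchy–Schwarz inequality,
$$E_Z|\tilde K_1|^2\le\|K\|_P^2\sum_{m>\ell}(r^2/d)^m\to0,$$
uniformly for bounded $r$.

Consider a subsequence along which $b_A(K)$ is bounded. By (4), $\tilde K_0$ is bounded in $L_1([1,2]\times[-1,1])$. By (13), it lies in a space whose basis converges to a basis of $\mathcal P_\ell$, so its coefficients in this basis are bounded. Along a further subsequence, $\tilde K$ therefore converges almost everywhere to some $G\in\mathcal P_\ell$. Since $A\to\infty$, we may let $r_0\to0$ in (4). Fatou's lemma gives $\liminf b_A(K)\ge e_\ell(t)$, which is (6).

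#### Part (ii)

Limits are now taken as $\ell\to\infty$. Put $z=Z\sqrt{2/p'}$ and $\theta=t\sqrt{p'/2}$. This substitution preserves $\mathcal P_\ell$, and the target becomes $e^{i\theta rz}$. The norm in $Z$ becomes a constant multiple of $\|Ge^{-z^2/4}\|_{L_{p'}(dz)}$. The weight is now the same for every $p$, which allows us to work in the Hilbert space $L_2(r\,dr\otimes N(0,1))$ of functions of $(r,z)$.

This space has the orthonormal basis $\Psi_{mj}=\psi_{mj}(r)h_j(z)$, where $\psi_{mj}$ is the normalized Laguerre function proportional to $r^je^{-r^2/2}L^{(j)}_{(m-j)/2}(r^2)$. The elements with $m\le\ell$ span $\mathcal P_\ell$.

In polar coordinates $(r,\vartheta)$, the function $\psi_{mj}(r)e^{ij\vartheta}$ is an eigenfunction of the planar harmonic oscillator, with eigenvalue $2m+2$. Likewise $h_je^{-z^2/4}$ is an eigenfunction of an oscillator on the line. Consequently:

(P) every fixed Schwartz semi-norm of these two functions is bounded by a fixed power of $m+2$.

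Let $\mathcal N=-\partial_z^2+z\partial_z$, so that $\mathcal Nh_j=jh_j$. Then
$$\mathcal H\Psi_{mj}=(2m+2)\Psi_{mj},\qquad\mathcal H=r^2+r^{-2}\big[\mathcal N^2-(r\partial_r)^2\big].$$
Factor the bracket, and use the variables $v=r^2$ and $w=rz$. The singularity at $r=0$ disappears:
$$\mathcal H=v+(\partial_w^2+2\partial_v)(v\partial_w^2-2v\partial_v-2w\partial_w). \tag{14}$$
We use the scaled variables $\bar v=v/\ell$ and $\bar w=w/\sqrt\ell$.

**Lemma 8** *Let $g(\bar v,\bar w)$ be smooth on $[0,\infty)\times\mathbf R$, bounded together with all its derivatives, and zero unless $\bar v$ lies in a compact set $S$. For every $N$ and $\eta>0$,*
$$\langle e^{i\theta w}g,\Psi_{mj}\rangle=O\big((m+\ell)^{-N}\big),$$
*uniformly over the pairs for which $y=(2m+2)/\ell$ has distance at least $\eta$ from $(1+\theta^4)S$.*

*Proof.* This is the method of non-stationary phase. By (14),
$$\mathcal H(e^{i\theta w}g)=\ell\,e^{i\theta w}\big[(1+\theta^4)\bar v+\ell^{-1/2}\mathcal D\big]g,$$
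where $\mathcal D$ is a differential operator in $(\bar v,\bar w)$ whose coefficients are polynomials in $\bar v$, $\bar w$ and $\ell^{-1/2}$. Integration by parts moves $\mathcal H$ to $\Psi_{mj}$; the boundary term at $r=0$ carries a factor $r$ and vanishes. Hence the inner product is unchanged when $g$ is replaced by
$$-\ell^{-1/2}\,\mathcal D\Big[\frac g{(1+\theta^4)\bar v-y}\Big].$$
On $S$ the denominator has modulus at least $c(1+y)$. So each such step gains a factor $\ell^{-1/2}(1+y)^{-1}\le(m+\ell)^{-1/2}$, at the cost of a polynomial in $\bar w$. Since $|\bar w|\le C|z|$ for $\bar v\in S$, such a polynomial, restricted to $\bar v\in S$, has norm $O(\sqrt\ell)$. Iterate and apply the Cauchy–Schwarz inequality. □

Put $v_*=2/(1+\theta^4)$. We have to show that $e_\ell(t)\sim c_{s,p}(\ell v_*)^{-s/2}$.

**Upper bound.** Let $0\le g(\bar v)\le1$ be smooth, equal to one on $[0,(1-\eta)v_*]$, and with compact support in $[0,v_*)$. Let $G_0$ be the orthogonal projection of $e^{i\theta w}g$ on $\mathcal P_\ell$, and let $T=e^{i\theta w}g-G_0$. By Lemma 8 and (P), $T$ and each of its $r$-derivatives have norm $O(\ell^{-N})$ in $z$, uniformly in $r$, for every $N$.

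Let $q=\lfloor s\rfloor$. The Taylor polynomial of $T$ of degree $q$ belongs to $\mathcal T_q$ and has coefficients $O(\ell^{-N})$. Let $G_1\in\mathcal P_q$ have the same Taylor polynomial. Then the norm of $T-G_1$ in $z$ is $O(\ell^{-N})\min\{1,r^{q+1}\}$. Using $G=G_0+G_1$ we obtain
$$e_\ell(t)\le c_{s,p}\big[(1-\eta)\ell v_*\big]^{-s/2}+O(\ell^{-N}).$$

**Lower bound.** Let $G\in\mathcal P_\ell$ have error at most $1$. By Hölder's inequality and (P), all coefficients $\langle G,\Psi_{mj}\rangle$ are $O(\ell^C)$. By Lemma 8, $\langle G,e^{i\theta w}g\rangle\to0$ for every smooth $g$ with compact support in $\{\bar v>v_*\}$.

Thus $1-e^{-i\theta w}G$, as a function of $(\bar v,z)$, tends to $1$ in the sense of distributions on $(v_*,\infty)\times\mathbf R$. Weighted $L_{p'}$ norms are lower semicontinuous under this convergence. Hence
$$\liminf\ell^{s/2}e_\ell(t)\ge c_{s,p}v_*^{-s/2}.$$
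Since $\theta^4=p'^2t^4/4$, Theorem 2 is proved.

### 3.3 Proof of Theorem 3

Write $x=(x_1,x')$ and $\omega=(\omega_1,\omega')$. Fix an even $\varphi\in C_c^\infty(-1,1)$ with $\hat\varphi\ge0$ and $\varphi(0)=1$. Then $|\varphi|\le\|\hat\varphi\|_1=1$.

#### Part (i)

We hide a ridge function in a cap, a familiar device; compare Mayer, Ullrich and Vybíral (2015). For $0<\eta<t$ let
$$f(x)=c\,d^{s/2}\,\varphi\Big(\frac{x_1-t\sqrt d}{\eta\sqrt d}\Big)e^{-\varepsilon\|x'\|^2}.$$
If $c=c(\eta)$ and then $\varepsilon=\varepsilon(d)$ are small enough, $f\in\mathcal F$. The cap $B\cap\{x_1\ge(t-\eta)\sqrt d\}$ lies in a ball of squared radius $d(1-(t-\eta)^2)$. Hence, for small $\eta$,
$$\|f\|_P\le c\,d^{s/2}\big(1-(t-\eta)^2\big)^{d/4}=o(\delta).$$
Since $f(x_t)=cd^{s/2}$, the claim follows from (3).

#### Part (ii)

The point $x_t$ is the centre of a section of $B$, and we apply Theorem 1 to this section. By assumption $k$ stays away from $0$, so $\Omega=\Omega(k)\ge c\sqrt d$.

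Let $w_\pm=d^{\pm1/4}/\Omega$, and let $B'$ be the ball of radius $\sqrt{d-1}$ in $\mathbf R^{d-1}$. Consider the cylinders
$$C_\pm=\{|x_1-t\sqrt d|\le w_\pm\}\times\varrho_\pm B'.$$
We can choose $\varrho_\pm\to\sqrt{1-t^2}$ so that $C_-\subset B$ and $B\cap\{|x_1-t\sqrt d|\le w_+\}\subset C_+$. The relative volumes are
$$\pi_\pm=|C_\pm|/|B|=(1-t^2)^{d/2}\,\Omega^{-1}e^{o(d)}.$$

In dimension $d-1$, the same $k$ solves (1) for a noise level $\delta'\sim\delta_te^{I(k)/2}=\delta_t\Omega^{1/2}e^{o(d)}$. Thus $\delta\pi_\pm^{-1/2}=\delta'e^{o(d)}$. By Remark 2, at the centre of $B'$ there is a kernel $K_0$ satisfying (U) for the noise level $\delta\pi_-^{-1/2}$. There is also a function $f_0$ satisfying (L) for the noise level $\delta\pi_+^{-1/2}$. In both cases $\psi=\Omega^{-s}$, and by Lemma 6 we have $|\tilde K_0|\le2$.

**Upper bound.** Let $g$ be a polynomial with $\frac12\int_{-1}^1g(y)y^jdy=1_{\{j=0\}}$ for the integers $0\le j\le s$. Then $\tilde g(u)=\frac12\int_{-1}^1g(y)e^{iuy}dy$ satisfies $|1-\tilde g(u)|\le C|u|^s$. Put
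$$K(x)=\pi_-^{-1}\,g\Big(\frac{x_1-t\sqrt d}{w_-}\Big)K_0(x'/\varrho_-)\,1_{C_-}(x).$$
Then $\|K\|_P\le C\pi_-^{-1/2}\|K_0\|$ and $\tilde K(\omega)=e^{ix_t^T\omega}\tilde g(w_-\omega_1)\tilde K_0(\varrho_-\omega')$. By (4),
$$b(K)\le\varrho_-^s\,b(K_0)+2Cw_-^s\le(1+o(1))(1-t^2)^{s/2}\Omega^{-s}.$$
This is (U).

**Lower bound.** Put
$$f(x)=\varrho_+^s\,\varphi\Big(\frac{x_1-t\sqrt d}{w_+}\Big)f_0(x'/\varrho_+).$$
Then $f(x_t)=\varrho_+^sf_0(0)$, $\|f\|_P\le\pi_+^{1/2}\|f_0\|=o(\delta)$, and $\|\hat f\|_1\le\|\hat f_0\|_1$. For each $\eta>0$ we have $\|\omega\|^s\le(1+\eta)\|\omega'\|^s+C_\eta|\omega_1|^s$. Hence
$$\int\|\omega\|^s|\hat f|\le1+\eta+Cw_+^{-s}\|\hat f_0\|_1=1+\eta+o(1).$$
After division by $1+o(1)$, the function $f$ satisfies (L). Theorem 3 is proved.

### 3.4 Proof of Theorem 4

In the first three cases (U) and (L) hold with a bounded sequence $\psi\sim R_\delta(t)$.

**Upper bound.** Take $K$ from (U). Over $\mathcal F^*$, the estimator $n^{-1}\sum Y_iK(X_i)$ has bias at most $b(K)$. Its variance is at most $(1+\log^2d)\,\delta^2\|K\|_P^2=o(\psi^2)$.

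**Lower bound.** Take $f$ from (L). Then $\pm f\in\mathcal F^*$ for large $d$. The Kullback–Leibler divergence between the corresponding laws $\mathbb P_\pm$ is $2n\|f\|_P^2\to0$. For every estimator $T$,
$$E_+|T-f(x_t)|^2+E_-|T+f(x_t)|^2\ge2f(x_t)^2\int\min(d\mathbb P_+,d\mathbb P_-)\ge(2-o(1))\psi^2 .$$

In the case of Theorem 3(i), apply the same argument to the ridge function of Section 3.3, scaled down so that $f(x_t)=\sup|f|=\log d$. Theorem 4 is proved.

## 4 Discussion

At the centre of a high dimensional ball, the data resolve the frequencies below $\Omega(k)$ and essentially none above it. This sharp cut-off explains why one formula serves all $p$. It also makes the variance of an optimal estimator negligible beside its bias. This is why the constants are exact among all estimators, whereas in fixed dimension the theory of Donoho and Liu (1991) leaves a factor between the linear and the nonlinear risk.

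Away from the centre, the parameter $p$ limits how far the spectrum can concentrate in a few directions. For $p=1$ there is no limit, so a function can be localized near the section of the ball through $x_t$ at almost no cost. For $p>1$ such concentration is expensive, and what remains of the effect is the factor $1+p'^2t^4/4$.

We have not determined the exact risk for $p>1$ and $t>0$ at superpolynomial sample sizes. Nor have we treated integer values of $\alpha$ in Theorem 2, the threshold itself in Theorem 3, derivatives, or indirect observations.

## References

Barron, A. (1993), 'Universal approximation bounds for superpositions of a sigmoidal function', *IEEE Trans. Inform. Theory* **39**, 930–945.

Chen, H., Long, J. and Wu, L. (2023*a*), 'A duality framework for analyzing random feature and two-layer neural networks', arXiv:2305.05642.

Chen, H., Long, J. and Wu, L. (2023*b*), 'The $L^\infty$ learnability of reproducing kernel Hilbert spaces', arXiv:2306.02833.

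Donoho, D. L. (1994), 'Statistical estimation and optimal recovery', *Ann. Statist.* **22**, 238–270.

Donoho, D. L. and Liu, R. C. (1991), 'Geometrizing rates of convergence III', *Ann. Statist.* **19**, 668–701.

Eremenko, A. and Yuditskii, P. (2012), 'Comb functions', *Contemp. Math.* **578**, 99–118.

Ghorbani, B., Mei, S., Misiakiewicz, T. and Montanari, A. (2021), 'Linearized two-layers neural networks in high dimension', *Ann. Statist.* **49**, 1029–1054.

Hörmander, L. (1990), *An Introduction to Complex Analysis in Several Variables*, 3rd edn, North-Holland, Amsterdam.

Klemelä, J. (n.d.), 'Optimal recovery and statistical estimation in $L_p$ Sobolev classes', manuscript, Universität Heidelberg.

Lu, W., Ding, J., Zhang, H. and Lin, Q. (2024), 'On the Pinsker bound of inner product kernel regression in large dimensions', arXiv preprint.

Ma, S. and Yang, Y. (2026), 'Minimax rates for learning spectral Barron functions by deep ReLU neural networks', arXiv:2609.39020.

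Mayer, S., Ullrich, T. and Vybíral, J. (2015), 'Entropy and sampling numbers of classes of ridge functions', *Constr. Approx.* **42**, 231–264.

Micchelli, C. A. and Rivlin, T. J. (1977), A survey of optimal recovery, *in* 'Optimal Estimation in Approximation Theory', Plenum, New York, pp. 1–54.

Osipenko, K. Yu. (2016), 'Optimal recovery of operators and multidimensional Carlson type inequalities', *J. Complexity* **32**, 53–73.

Saff, E. B. and Totik, V. (1997), *Logarithmic Potentials with External Fields*, Springer, Berlin.

Slepian, D. (1964), 'Prolate spheroidal wave functions, Fourier analysis and uncertainty IV', *Bell System Tech. J.* **43**, 3009–3057.
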